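# A Short Proof of Küchler's Stability Theorem for Multistage Stochastic Programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Küchler (2008) bounded the change in the optimal value of a linear multistage stochastic program by a weighted $L^1$-distance between the underlying process and a nonanticipative approximation with paths in the original support. His theorem assumes complete recourse, finite moments, a lower bounded and level-bounded objective, a growth bound on optimal decisions of both problems, and Lipschitz continuity of the original conditional distributions in a Fortet-Mourier metric. We derive it from one backward induction and one telescoping identity, without constructing calm decisions. The argument also removes a conditional moment assumption and lowers the exponent of the weight.

*AMS subject classification:* 90C15, 90C31, 90C39

*Key words:* multistage stochastic programming, stability, dynamic programming, Fortet-Mourier metric

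## Introduction

A multistage stochastic program is usually solved after its input process has been replaced by a simpler one, such as a scenario tree. This changes the data, and it also changes the information on which decisions may be based. Heitsch, Römisch, and Strugarek (2006) accounted for the second effect by a distance between filtrations. Küchler (2008, Theorem 3) showed, under the hypotheses recalled below, that this term is unnecessary for nonanticipative approximations of a process with Lipschitz continuous conditional distributions.

His proof contains four recursive estimates. Two establish continuity of the recourse function, first in the decision and then in the observation. A third controls the costs of an optimal decision evaluated along the approximation. The fourth concerns a *calm modification*, which restores the feasibility of that decision by successive projections. We merge the first two estimates and avoid the other two.

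Jiang and Chen (2018) proposed a shorter argument using two calm modifications, with the aim of avoiding restrictive assumptions of Küchler. We have not had access to their full text. In the statement considered here, however, perturbed decisions observe only the perturbed process, and the constant is uniform over approximations with a common growth bound. Example A.2 shows that this statement fails if the assumption on the conditional distributions is dropped, so projecting decisions cannot suffice on its own.

Other related bounds are expressed through the nested distance of Pflug and Pichler (2012) or through distances between the conditional distributions of the two processes; see Mirkov and Pflug (2007), Backhoff, Bartl, Beiglböck, and Wiesel (2022, Lemma 3.1), and Pflug and Pichler (2026). Müller (1997) and Wozabal (2023) derive stability for Markovian models from regularity of the value function.

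Our proof replaces the objective by a minorant that is exact along optimal decisions and has *the same expectation for all nonanticipative decisions with finite moments, whether or not they satisfy the time-coupling constraints*. Feasibility therefore never has to be restored, and both halves of the stability estimate follow from the same inequality.

The minorant itself is known. It is the martingale used in the duality theories of Rogers (2007) and Brown, Smith, and Sun (2010), and the underlying telescoping sum is the performance difference identity of Kakade and Langford (2002, Lemma 6.1). Bruneel, Schuurmans, and Patrinos (2026) apply that identity to scenario trees for programs with deterministic constraints. From Küchler we retain the strategy of proving continuity of the recourse function first, the comparison of a minimizer with a nearest feasible point, and the treatment of null sets by limits.

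Theorem 1 gives the joint continuity estimate, and Proposition 3.1 records the two properties of the minorant. The stability result is Theorem 2. No result of Küchler (2008) is used in the proofs.

**Notation and Conventions.** We keep most of Küchler's notation. Bold type indicates random objects and decision rules, $\xi^t=(\xi_1,\dots,\xi_t)$ is a history, and $\|\cdot\|$ is the maximum norm. We abbreviate
$$w(a)\triangleq\max\{1,\|a\|\},\qquad w(a,b)\triangleq\max\{1,\|a\|,\|b\|\}.$$
When the stage is fixed, we omit the superscript of a history.

## 1 Problem Formulation

Let $T\ge2$, and let $\boldsymbol\xi=(\boldsymbol\xi_t)_{t=1}^T$ be an $\mathbb R^s$-valued process with moments of all orders and a deterministic initial value $\xi_1$. Write $\mathcal F_t=\sigma(\boldsymbol\xi^t)$, let $\mathbb P^t$ be the law of $\boldsymbol\xi^t$, and let $\Xi^t$ be its support.

The data consist of nonempty closed polyhedra $X_t\subset\mathbb R^m$, matrices $A_{t,0}$, and affine mappings $b_t,h_t,A_{t,1}$. We put $x_0=1$, $X_0=\{x_0\}$, and
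$$M_t(x,\xi_t)\triangleq\{y\in X_t: A_{t,0}y+A_{t,1}(\xi_t)x=h_t(\xi_t)\},\qquad \varphi(x_1,\dots,x_T,\xi^T)\triangleq\sum_{t=1}^T\langle b_t(\xi_t),x_t\rangle .$$
Recourse is complete throughout: $M_t(x,\xi_t)\neq\emptyset$ for all $x\in X_{t-1}$ and $\xi^t\in\Xi^t$. The set $\mathcal S(\boldsymbol\xi)$ of feasible decisions consists of the tuples of Borel mappings $\boldsymbol x_t:\Xi^t\to X_t$ with $\boldsymbol x_t(\boldsymbol\xi^t)\in M_t(\boldsymbol x_{t-1}(\boldsymbol\xi^{t-1}),\boldsymbol\xi_t)$ almost surely for all $t$. The optimal value is
$$v(\boldsymbol\xi)\triangleq\inf_{\boldsymbol x\in\mathcal S(\boldsymbol\xi)}\mathbb E\,\varphi(\boldsymbol x(\boldsymbol\xi),\boldsymbol\xi),\tag{1}$$
where an expectation is $+\infty$ if the positive part is not integrable.

We measure simultaneous changes of history and decision by the asymmetric quantity
$$\delta(\xi,x;\hat\xi,\hat x)\triangleq w(x)\,\|\xi-\hat\xi\|+w(\xi,\hat\xi)\,\|x-\hat x\|.$$
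There are constants $B,M>0$ such that, for all $\xi,\hat\xi\in\Xi^t$, $x,\hat x\in X_{t-1}$, and $y,\hat y\in X_t$,
$$\langle b_t(\hat\xi_t),\hat y\rangle-\langle b_t(\xi_t),y\rangle\le B\,\delta(\xi,y;\hat\xi,\hat y),\tag{2}$$
$$\operatorname{dist}\big(y,M_t(\hat x,\hat\xi_t)\big)\le M\,\delta(\xi,x;\hat\xi,\hat x)\quad\text{if }y\in M_t(x,\xi_t).\tag{3}$$
Inequality (2) holds because $b_t$ is affine. Likewise, $h_t(\xi_t)-A_{t,1}(\xi_t)x$ changes by at most a constant multiple of $\delta$. This gives (3), since for a polyhedron $X$ and a matrix $A$ the mapping $u\mapsto\{y\in X:Ay=u\}$ is Lipschitz continuous in the Hausdorff distance on the set where it is nonempty (Rockafellar and Wets, 1998, Example 9.35).

## 2 Joint Continuity of the Recourse Function

Fix regular conditional distributions and write $P_tg(\xi)\triangleq\mathbb E[g(\boldsymbol\xi^{t+1})\mid\boldsymbol\xi^t=\xi]$. Starting from $U_T\triangleq0$, the dynamic programming recursion defines, for $\xi\in\Xi^t$, $x\in X_{t-1}$, and $y\in X_t$,
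$$\begin{aligned}
U_t(\xi,y)&\triangleq P_t[V_{t+1}(\cdot,y)](\xi)\qquad(t<T),\\
Q_t(\xi,y)&\triangleq\langle b_t(\xi_t),y\rangle+U_t(\xi,y),\\
V_t(\xi,x)&\triangleq\inf\{Q_t(\xi,y):y\in M_t(x,\xi_t)\}.
\end{aligned}\tag{4}$$
We call $V_t$ the recourse function. For a constant $L\ge1$, the minimizers of controlled size form the set
$$S_t(\xi,x)\triangleq\{y\in M_t(x,\xi_t): Q_t(\xi,y)=V_t(\xi,x),\ w(y)\le L\,w(x)\,w(\xi)\}.$$

The following hypotheses are Assumptions 2.1, 2.3, and 2.6(i) of Küchler (2008). Of the last, we need only the case of test functions that satisfy the Lipschitz condition on all of $\Xi^{t+1}$.

**Assumption 2.1.** *The function $\varphi(\cdot,\boldsymbol\xi)$, understood to be $+\infty$ outside the constraints, is bounded below by an integrable random variable and almost surely has compact lower level sets.*

This assumption serves only to make the functions in (4) well defined and measurable (Evstigneev, 1976). The next assumption presupposes that property for any process on which it is imposed.

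**Assumption 2.2.** *There are $L\ge1$ and Borel sets $A^t\subset\Xi^t$ of full $\mathbb P^t$-measure, $t=1,\dots,T$, such that each Borel mapping $\boldsymbol x_{t-1}:\Xi^{t-1}\to X_{t-1}$ admits a Borel mapping $\boldsymbol x_t:\Xi^t\to X_t$ with*
$$\boldsymbol x_t(\xi^t)\in S_t\big(\xi^t,\boldsymbol x_{t-1}(\xi^{t-1})\big)\tag{5}$$
*for all $\xi^t\in A^t$.*

Taking $\boldsymbol x_{t-1}$ constant shows that $S_t$ has nonempty values on $A^t\times X_{t-1}$. Along a path on which (5) holds at every stage, we have
$$w(\boldsymbol x_t(\xi^t))\le\Lambda\,w(\xi^t)^{t-1}\quad(t=1,\dots,T),\qquad\Lambda\triangleq L^Tw(\xi_1).\tag{6}$$
A decision satisfying (6) almost surely is called *bounded*. By the usual verification argument, recalled in Lemma A.1, a bounded optimal decision exists and $v(\boldsymbol\xi)=V_1(\xi_1,x_0)$.

For $p\ge1$, let $\mathbb F_p$ be the class of Fortet-Mourier test functions, that is, of functions $g$ with $|g(a)-g(b)|\le w(a,b)^{p-1}\|a-b\|$.

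**Assumption 2.3.** *There are $K>0$, $r\ge0$, and Borel sets $A^t\subset\Xi^t$ of full $\mathbb P^t$-measure such that, with $m_t\triangleq1+(T-t)(1+r)$,*
$$|P_tg(\xi)-P_tg(\hat\xi)|\le K\,w(\xi,\hat\xi)^{m_t-1}\|\xi-\hat\xi\|\tag{7}$$
*for all $t<T$, all $\xi,\hat\xi\in A^t$, and all $g\in\mathbb F_{m_{t+1}+1}$ on $\Xi^{t+1}$.*

By intersecting sets of full measure, we may use the same $A^t$ in both assumptions and suppose that $P_t[w^{m_1}]$ is finite on $A^t$. The only conditional moment bound we need is a consequence of (7).

**Lemma 2.4.** *Let Assumption 2.3 hold and put $\kappa\triangleq(1+2m_1K)\,\mathbb E[w(\boldsymbol\xi)^{m_1}]$. Then*
$$P_t[w^{m_{t+1}+1}](\xi)\le\kappa\,w(\xi)^{m_t}\qquad\text{for }t<T,\ \xi\in A^t.$$

*Proof.* Let $q=m_{t+1}+1$, so that $q\le m_t\le m_1$. By the mean value theorem, $w^q/q\in\mathbb F_q$. Hence (7) gives
$$P_t[w^q](\xi)\le P_t[w^q](\hat\xi)+2qK\,w(\xi)^{m_t}w(\hat\xi)^{m_t}\qquad(\hat\xi\in A^t).$$
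Integrate with respect to $\mathbb P^t(d\hat\xi)$. □

For a real function $g$ of history and decision, write $g\in\mathcal L(p,C)$ if
$$g(\hat\xi,\hat x)-g(\xi,x)\le C\,w(\xi,\hat\xi)^p\,\delta(\xi,x;\hat\xi,\hat x)$$
for all pairs of arguments. Exchanging the two points gives
$$\begin{aligned}
|g(\hat\xi,x)-g(\xi,x)|&\le C\,w(x)\,w(\xi,\hat\xi)^p\|\xi-\hat\xi\|,\\
|g(\xi,\hat x)-g(\xi,x)|&\le C\,w(\xi)^{p+1}\|x-\hat x\|.
\end{aligned}\tag{8}$$
In particular, $g$ is Lipschitz continuous on bounded sets and grows at most polynomially.

An approximation may be concentrated on a $\mathbb P^t$-null set, so we need estimates at every point of $\Xi^t$. By a *version* of $U_t$ or $V_t$ we mean a function that agrees with it for all decisions and all $\xi$ outside one $\mathbb P^t$-null set.

**Theorem 1.** *Let Assumptions 2.1–2.3 hold, and set $C_{T+1}\triangleq0$ and $C_t\triangleq(L+M)(B+\kappa C_{t+1})$. There are versions*
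$$U_t\in\mathcal L(m_t-1,C_t)\ \text{ on }\Xi^t\times X_t,\qquad V_t\in\mathcal L(m_t,C_t)\ \text{ on }\Xi^t\times X_{t-1},$$
*for which the last two equations in (4) hold everywhere and $S_t$ is everywhere nonempty.*

*Proof.* We argue by backward induction and write $\rho=w(\xi,\hat\xi)$.

*Conditional expectation.* We first show that $U_t$ has a version in $\mathcal L(m_t-1,\kappa C_{t+1})$, which suffices for $U_t$ since $\kappa C_{t+1}\le C_t$. This is trivial for $t=T$. For $t<T$, remove a null set from $A^t$ so that the first equation in (4) holds on $A^t\times X_t$ with the version of $V_{t+1}$ already chosen. By (8), the function $V_{t+1}(\cdot,y)/(C_{t+1}w(y))$ belongs to $\mathbb F_{m_{t+1}+1}$. We change the history using (7), and then the decision using (8) and Lemma 2.4. For $\xi,\hat\xi\in A^t$, this yields
$$U_t(\hat\xi,\hat y)-U_t(\xi,y)\le C_{t+1}\big(K\rho^{m_t-1}w(y)\|\xi-\hat\xi\|+\kappa\rho^{m_t}\|y-\hat y\|\big).$$
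As $K\le\kappa$, this is the required inequality. The set $A^t$ has full measure and is thus dense in $\Xi^t$. So $U_t$ extends continuously from $A^t\times X_t$ to $\Xi^t\times X_t$, and the inequality persists. Define $Q_t$, $V_t$, and $S_t$ from this extension, which changes nothing over $A^t$. By (2),
$$Q_t\in\mathcal L(m_t-1,\,B+\kappa C_{t+1}).\tag{9}$$

*Attainment.* Given $(\xi,x)\in\Xi^t\times X_{t-1}$, choose $\xi^{(n)}\in A^t$ converging to $\xi$, and $y_n\in S_t(\xi^{(n)},x)$. The $y_n$ are bounded, so a subsequence converges to some $y\in M_t(x,\xi_t)$ with $w(y)\le Lw(x)w(\xi)$. By (3), every $z\in M_t(x,\xi_t)$ is a limit of points $z_n\in M_t(x,\xi^{(n)}_t)$. Passing to the limit in $Q_t(\xi^{(n)},y_n)\le Q_t(\xi^{(n)},z_n)$ shows that $y\in S_t(\xi,x)$.

*Minimization.* Given $(\xi,x)$ and $(\hat\xi,\hat x)$, take $y\in S_t(\xi,x)$ and a point $\hat y\in M_t(\hat x,\hat\xi_t)$ nearest to $y$. From $w(y)\le L\rho\,w(x)$ and (3) we obtain
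$$\delta(\xi,y;\hat\xi,\hat y)\le(L+M)\,\rho\,\delta(\xi,x;\hat\xi,\hat x).$$
Therefore (9) gives
$$V_t(\hat\xi,\hat x)-V_t(\xi,x)\le Q_t(\hat\xi,\hat y)-Q_t(\xi,y)\le C_t\,\rho^{m_t}\,\delta(\xi,x;\hat\xi,\hat x).\qquad\square$$

We use these versions from now on. The value $V_1(\xi_1,x_0)$ is unchanged, because $\mathbb P^1$ is a point mass.

Since $Q_t$ and $V_t$ are continuous, $S_t$ has a closed graph. A mapping with closed graph between Euclidean spaces has a Borel selection on the set where it is nonempty (Rockafellar and Wets, 1998, Corollary 14.6 and Exercise 14.9). Composing such selections, we fix a decision $\boldsymbol x^*$ that satisfies (5), and hence (6), on *every* path in $\Xi^T$.

## 3 A Minorant of the Objective

For $x\in X_1\times\dots\times X_T$ and $\xi\in\Xi^T$, set
$$\psi(x,\xi)\triangleq\sum_{t=1}^T\big(V_t(\xi^t,x_{t-1})-U_t(\xi^t,x_t)\big).$$
Part (ii) of the next proposition does not require the time-coupling constraints. This is what makes calm modifications unnecessary.

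**Proposition 3.1.** *Let Assumptions 2.1–2.3 hold.*

*(i) If $x_t\in M_t(x_{t-1},\xi_t)$ for all $t$, then $\psi(x,\xi)\le\varphi(x,\xi)$. Equality holds for $x=\boldsymbol x^*(\xi)$.*

*(ii) If $\boldsymbol y$ is an $(\mathcal F_t)$-adapted process with $\boldsymbol y_t\in X_t$ and moments of all orders, then $\mathbb E\,\psi(\boldsymbol y,\boldsymbol\xi)=v(\boldsymbol\xi)$.*

*Proof.* We have $\varphi-\psi=\sum_t\big(Q_t(\xi^t,x_t)-V_t(\xi^t,x_{t-1})\big)$, so (i) follows from (4) and (5). For (ii), use $U_T=0$ to regroup the sum:
$$\psi(\boldsymbol y,\boldsymbol\xi)=V_1(\xi_1,x_0)+\sum_{t=1}^{T-1}\big(V_{t+1}(\boldsymbol\xi^{t+1},\boldsymbol y_t)-U_t(\boldsymbol\xi^t,\boldsymbol y_t)\big).$$
All terms are integrable by polynomial growth, and the first equals $v(\boldsymbol\xi)$. Since $\boldsymbol y_t$ is $\mathcal F_t$-measurable, the definition of $U_t$ shows that the $t$-th difference has conditional mean zero given $\mathcal F_t$. □

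## 4 Stability

The admissible perturbations are those of Küchler (2008, Definition 3.1).

**Definition 4.1.** *An* approximation *of $\boldsymbol\xi$ is a process $\tilde{\boldsymbol\xi}_t=f_t(\boldsymbol\xi^t)$, $t=1,\dots,T$, with moments of all orders, where the $f_t$ are Borel mappings, $f_1(\xi_1)=\xi_1$, and $(f_t(\xi^t))_{t=1}^T\in\Xi^T$ for all $\xi^T\in\Xi^T$.*

The value $v(\tilde{\boldsymbol\xi})$ is defined by (1), so its decisions depend on the history of $\tilde{\boldsymbol\xi}$ alone. If both processes satisfy Assumption 2.2, we let $L$ be the larger of their two constants.

**Theorem 2.** *Let $\boldsymbol\xi$ satisfy Assumptions 2.1–2.3, and put $\gamma\triangleq2\Lambda\sum_{t=2}^TC_t$. Every approximation $\tilde{\boldsymbol\xi}$ that satisfies Assumption 2.2 with the constant $L$ obeys*
$$|v(\boldsymbol\xi)-v(\tilde{\boldsymbol\xi})|\le\gamma\,\mathbb E\Big[\max\{1,\|\boldsymbol\xi\|,\|\tilde{\boldsymbol\xi}\|\}^{m_2}\,\|\boldsymbol\xi-\tilde{\boldsymbol\xi}\|\Big].\tag{10}$$
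*In particular, the estimate holds with the larger exponent $m_1=m_2+1+r$, which is Theorem 3 of Küchler (2008).*

*Proof.* Write $\boldsymbol R=w(\boldsymbol\xi,\tilde{\boldsymbol\xi})$, and let $\varepsilon$ be the right-hand side of (10). Consider any bounded $\boldsymbol x\in\mathcal S(\tilde{\boldsymbol\xi})$ and put $\boldsymbol y=\boldsymbol x(\tilde{\boldsymbol\xi})$. This process is $(\mathcal F_t)$-adapted and satisfies $w(\boldsymbol y_t)\le\Lambda\boldsymbol R^{t-1}$.

The summands with $t=1$ in $\psi(\boldsymbol y,\tilde{\boldsymbol\xi})$ and $\psi(\boldsymbol y,\boldsymbol\xi)$ agree. By Theorem 1, (8), and $m_t+t-2\le m_2$ for $t\ge2$,
$$\begin{aligned}
|\psi(\boldsymbol y,\tilde{\boldsymbol\xi})-\psi(\boldsymbol y,\boldsymbol\xi)|
&\le\sum_{t=2}^TC_t\big(\boldsymbol R^{m_t}w(\boldsymbol y_{t-1})+\boldsymbol R^{m_t-1}w(\boldsymbol y_t)\big)\|\boldsymbol\xi-\tilde{\boldsymbol\xi}\|\\
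&\le\gamma\,\boldsymbol R^{m_2}\|\boldsymbol\xi-\tilde{\boldsymbol\xi}\|.
\end{aligned}$$
Taking expectations and using Proposition 3.1(ii), we find
$$\big|\mathbb E\,\psi(\boldsymbol x(\tilde{\boldsymbol\xi}),\tilde{\boldsymbol\xi})-v(\boldsymbol\xi)\big|\le\varepsilon\qquad\text{for every bounded }\boldsymbol x\in\mathcal S(\tilde{\boldsymbol\xi}).\tag{11}$$
This applies to a bounded optimal decision $\tilde{\boldsymbol x}$ of the perturbed problem. It also applies to $\boldsymbol x^*$, which is feasible and satisfies (6) on all of $\Xi^T$. With Proposition 3.1(i), we conclude that
$$v(\boldsymbol\xi)-\varepsilon\le\mathbb E\,\psi(\tilde{\boldsymbol x}(\tilde{\boldsymbol\xi}),\tilde{\boldsymbol\xi})\le v(\tilde{\boldsymbol\xi})\le\mathbb E\,\varphi(\boldsymbol x^*(\tilde{\boldsymbol\xi}),\tilde{\boldsymbol\xi})=\mathbb E\,\psi(\boldsymbol x^*(\tilde{\boldsymbol\xi}),\tilde{\boldsymbol\xi})\le v(\boldsymbol\xi)+\varepsilon.\qquad\square$$

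**Remark 4.2.** The constant $\gamma$ is determined by $T,B,M,K,r,L,\xi_1$, and $\mathbb E[w(\boldsymbol\xi)^{m_1}]$. It thus depends on the approximation only through $L$. The conditional moment bound in Küchler's Assumption 2.6(ii) has not been assumed. As in his paper, linearity is inessential: our estimates use only (2), (3), and the closedness of the constraint sets.

## Appendix

We first recall the verification argument of dynamic programming, which was used for both $\boldsymbol\xi$ and $\tilde{\boldsymbol\xi}$.

**Lemma A.1.** *If a process $\boldsymbol\xi$ as in Section 1 satisfies Assumption 2.2, then $v(\boldsymbol\xi)=V_1(\xi_1,x_0)$, and a bounded optimal decision exists.*

*Proof.* Let $\boldsymbol x\in\mathcal S(\boldsymbol\xi)$ and $\boldsymbol y=\boldsymbol x(\boldsymbol\xi)$, and suppose that $\boldsymbol c=\varphi(\boldsymbol y,\boldsymbol\xi)$ has an integrable positive part. Backward induction with (4) gives
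$$\sum_{i<t}\langle b_i(\boldsymbol\xi_i),\boldsymbol y_i\rangle+V_t(\boldsymbol\xi^t,\boldsymbol y_{t-1})\le\sum_{i\le t}\langle b_i(\boldsymbol\xi_i),\boldsymbol y_i\rangle+U_t(\boldsymbol\xi^t,\boldsymbol y_t)\le\mathbb E[\boldsymbol c\mid\mathcal F_t].$$
The first inequality follows from feasibility. The second is an equality for $t=T$, and otherwise follows by conditioning the statement for $t+1$ on $\mathcal F_t$. Hence $V_1(\xi_1,x_0)\le\mathbb E\,\boldsymbol c$.

Applying Assumption 2.2 successively produces a feasible decision that satisfies (5) almost surely. It is bounded, so its costs are integrable, and for it all these inequalities are equalities. □

The following example, in the spirit of Example 2.6 of Heitsch, Römisch, and Strugarek (2006), shows that Assumption 2.3 cannot be omitted from Theorem 2.

**Example A.2.** Let $T=3$ and $\xi_1=0$, let $\boldsymbol\xi_2$ be uniform on $[-1,1]$, and let $\boldsymbol\xi_3=\operatorname{sign}\boldsymbol\xi_2$. Take $X_t=[-1,1]$, the single constraint $x_3=x_2$, and the objective $\xi_3x_3$. Then $v(\boldsymbol\xi)=-1$.

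For $0<\eta<1$, obtain $\tilde{\boldsymbol\xi}$ by replacing $\boldsymbol\xi_2$ with $0$ on the event $\{|\boldsymbol\xi_2|\le\eta\}$ and keeping $\boldsymbol\xi_3$. This is an approximation, since $(0,0,\pm1)\in\Xi^3$. Both processes satisfy Assumptions 2.1 and 2.2 with $L=1$.

On that event the perturbed decision cannot predict the sign, so $v(\tilde{\boldsymbol\xi})-v(\boldsymbol\xi)=\eta$. On the other hand, the weight in (10) equals $1$ and $\mathbb E\|\boldsymbol\xi-\tilde{\boldsymbol\xi}\|=\eta^2/2$. Whatever the exponent, no constant $\gamma$ works for all $\eta$.
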